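# Empirical Bernstein Bounds by Monotone Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the empirical Bernstein bound of Maurer and Pontil, for independent variables which need not be identically distributed. The proof does not use Bennett's inequality, concentration of the sample variance, or a union bound. It rests on a second-order estimate of the logarithm and on the fact that a nonincreasing map has at most one fixed point. It also improves the bound: $\ln(2/\delta)$ becomes $\ln(1/\delta)$, and the constant $7/3$ becomes $1$, which is optimal. The same two lemmas give the uniform bound over function classes and the excess risk bound for sample variance penalization.

## 1 Introduction

An average of bounded random variables is a more accurate estimate of its expectation when the variance is small. If $X_1,\dots,X_n$ are i.i.d. in $[0,1]$ with variance $\sigma^2$, Bennett's inequality (see [5]) gives, with probability at least $1-\delta$,

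$$
\mathbb E X_1-\frac1n\sum_{i=1}^n X_i\le\sqrt{\frac{2\sigma^2\ln(1/\delta)}{n}}+\frac{\ln(1/\delta)}{3n}.
$$

A learner does not know $\sigma^2$ and so cannot evaluate the right side. Audibert, Munos and Szepesvári [1] showed that the sample variance may take its place. The standard form of this result is due to Maurer and Pontil [9, Theorems 4 and 11]. To state it, write for $\mathbf x\in\mathbb R^n$

$$
P_n(\mathbf x)=\frac1n\sum_i x_i,\qquad V_n(\mathbf x)=\frac1{n(n-1)}\sum_{i<j}(x_i-x_j)^2 .
$$

**Theorem 1 (Maurer and Pontil).** *Let $n\ge2$, let $\mathbf X=(X_1,\dots,X_n)$ have independent coordinates in $[0,1]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\mathbb EP_n(\mathbf X)-P_n(\mathbf X)\le\sqrt{\frac{2V_n(\mathbf X)\ln(2/\delta)}{n}}+\frac{7\ln(2/\delta)}{3(n-1)}.
$$

The proof in [9] passes through the true variance. A fourth-moment inequality shows that $nV_n$ is self-bounding. A theorem obtained by the entropy method [8] then bounds its lower tail, and a union bound joins this estimate to Bennett's inequality. For identically distributed variables the entropy method can be avoided by treating $V_n$ as a U-statistic, following Hoeffding [5] and Peel, Anthoine and Ralaivola [12]. That route still needs one concentration inequality for the mean, another for the variance, and a calculation to combine them.

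In the proof below the true variance never appears, and no concentration inequality is assumed.

### 1.1 Main results

Our bounds involve the slightly smaller variance estimate

$$
v_n(\mathbf x)=\frac1n\sum_i\big(x_i-P_n(\mathbf x)\big)^2=\frac{n-1}{n}V_n(\mathbf x).
$$

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-\delta$,*

$$
\mathbb EP_n(\mathbf X)-P_n(\mathbf X)\le\sqrt{\frac{2v_n(\mathbf X)\ln(1/\delta)}{n}}+\frac{\ln(1/\delta)}{n}.
$$

Each term on the right is at most its counterpart in Theorem 1, so Theorem 1 follows in full. The whole proof is in Section 2. It studies the product

$$
L_\lambda(\mathbf y,\mathbf m)=\prod_{i=1}^n\frac{1+\lambda y_i}{1+\lambda m_i},\qquad \mathbf y,\mathbf m\in[0,\infty)^n,\quad\lambda>0 .
$$

When $\mathbf y$ is a sample with mean vector $\mathbf m$, this product has expectation one. Lemma 4 says that Markov's inequality remains valid for it when $\lambda$ is chosen after seeing the sample. Lemma 5 makes that choice.

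Such products are familiar from testing by betting. Orabona and Jun [11], Jang et al. [6] and Ryu et al. [13] derive bounds of empirical Bernstein type from them, using estimates of the logarithm like that of Fan, Grama and Liu [3]. In those works the choice of $\lambda$ adds a term of order $\ln n$ to $\ln(1/\delta)$, so Theorem 1 is not recovered.

The statement of Lemma 4 is known. For equal means it was conjectured by Wang and Zhao [15] and Gaffke [4], and it was proved in 2026 by Ming et al. [10] and by Zhu and Duchi [16]. These two papers are the closest to ours. The proof in [10] uses symmetric polynomials and demi-supermartingales, and also covers unequal means. The proof in [16] differentiates the product up to its first crossing of a level and builds a leave-one-out dual certificate. We also use the first crossing and its monotonicity, but we finish with a coupling under which the crossing events are disjoint. To our knowledge this argument, and the deduction of Theorems 2 and 3, are new.

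Our second result concerns a class $\mathcal F$ of functions from a set $\mathcal X$ to $[0,1]$. Let $\mathcal N_\infty(\epsilon,\mathcal F,k)$ be the least $N$ with the following property: for any $k$ points of $\mathcal X$ there are at most $N$ members of $\mathcal F$ such that every $f\in\mathcal F$ is within $\epsilon$ of one of them at all $k$ points.

**Theorem 3.** *Let $\mathbf X\sim\mu^n$ and $\delta\in(0,1)$. Suppose that $N=\mathcal N_\infty(1/n,\mathcal F,2n)$ is finite. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
P(f,\mu)-P_n(f,\mathbf X)\le\sqrt{\frac{8v_n(f,\mathbf X)\ln(4N/\delta)}{n}}+\frac{5\ln(4N/\delta)}{n}.
$$

This implies [9, Theorem 6], where the constants $8,5,4$ are $18,15,10$. We prove it in Section 3 and apply it to sample variance penalization in Section 4.

### 1.2 Notation

For a probability measure $\mu$ on $\mathcal X$ we write $P(f,\mu)=\int f\,d\mu$. For $\mathbf x\in\mathcal X^n$ we put $f(\mathbf x)=(f(x_1),\dots,f(x_n))$ and $P_n(f,\mathbf x)=P_n(f(\mathbf x))$, and similarly for $v_n$ and $V_n$. A scalar added to a vector is added to each coordinate. As in [9], events defined through a function class are assumed measurable.

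## 2 Empirical Bernstein bounds without variance estimation

The proof of Theorem 2 consists of a probabilistic lemma and a deterministic one. The first uses the classical quantile coupling of a stochastically ordered family (see [7]), which we construct explicitly.

**Lemma 4.** *Let $\mathbf Y$ have independent nonnegative coordinates with finite means $m_i=\mathbb EY_i$. Then for $c>0$*

$$
\Pr\Big\{\sup_{\lambda>0}L_\lambda(\mathbf Y,\mathbf m)>c\Big\}\le\frac1c .
$$

**Proof.** Reweight the law of $Y_i$ by the probability density $(1+\lambda y)/(1+\lambda m_i)$. The resulting distribution function is

$$
F_{i,\lambda}(s)=\Pr\{Y_i\le s\}+\frac{\lambda}{1+\lambda m_i}\,\mathbb E\big[(Y_i-m_i)\mathbf 1\{Y_i\le s\}\big].
$$

The last expectation is nonpositive, because conditioning on $Y_i\le s$ cannot raise the mean of $Y_i$. Hence $F_{i,\lambda}(s)$ is nonincreasing in $\lambda$. Take independent uniform variables $U_i$ on $(0,1)$ and set $Y_i^\lambda=\inf\{s:F_{i,\lambda}(s)\ge U_i\}$. Then each coordinate of $\mathbf Y^\lambda$ is nondecreasing in $\lambda$, and the law of $\mathbf Y^\lambda$ has density $L_\lambda(\cdot,\mathbf m)$ with respect to the law of $\mathbf Y$.

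Fix a finite set $\Lambda\subset(0,\infty)$. Let $\tau(\mathbf y)$ be the least $\lambda\in\Lambda$ with $L_\lambda(\mathbf y,\mathbf m)>c$, or $\infty$ if there is none. Raising a coordinate of $\mathbf y$ cannot raise $\tau(\mathbf y)$. So the map $\lambda\mapsto\tau(\mathbf Y^\lambda)$ is nonincreasing and has at most one fixed point. In other words, the events $\{\tau(\mathbf Y^\lambda)=\lambda\}$ are disjoint. Therefore

$$
c\Pr\{\tau(\mathbf Y)<\infty\}\le\sum_{\lambda\in\Lambda}\mathbb E\big[L_\lambda(\mathbf Y,\mathbf m)\mathbf 1\{\tau(\mathbf Y)=\lambda\}\big]=\sum_{\lambda\in\Lambda}\Pr\{\tau(\mathbf Y^\lambda)=\lambda\}\le1 .
$$

Let $\Lambda$ increase to the positive rationals. Since $L_\lambda$ is continuous in $\lambda$, the claim follows. ∎

In the second lemma we expand the logarithm about the sample mean, in the spirit of the refined arithmetic–geometric mean inequality of Cartwright and Field [2]. The second-order term is then the sample variance itself.

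**Lemma 5.** *Let $\mathbf y,\mathbf m\in[0,\infty)^n$ and $t>0$. If $L_\lambda(\mathbf y,\mathbf m)\le e^t$ for all $\lambda>0$, then*

$$
P_n(\mathbf y)-P_n(\mathbf m)\le\sqrt{\frac{2v_n(\mathbf y)\,t}{n}}+\frac{P_n(\mathbf y)\,t}{n}.
$$

**Proof.** For $u,b\ge1$ we have

$$
0\le (u-b)-b\ln\frac ub=\int_b^u\frac{s-b}{s}\,ds\le\frac{(u-b)^2}{2}.
$$

Put $b=1+\lambda P_n(\mathbf y)$. Use the upper bound at $u=1+\lambda y_i$ and the lower bound at $u=1+\lambda m_i$, and subtract:

$$
\lambda(y_i-m_i)-b\ln\frac{1+\lambda y_i}{1+\lambda m_i}\le\frac{\lambda^2}{2}\big(y_i-P_n(\mathbf y)\big)^2 .
$$

Averaging over $i$, dividing by $\lambda$ and using the hypothesis gives

$$
P_n(\mathbf y)-P_n(\mathbf m)\le\frac{\lambda v_n(\mathbf y)}{2}+\frac{t}{\lambda n}+\frac{P_n(\mathbf y)\,t}{n}.
$$

Take the infimum over $\lambda>0$. ∎

**Proof of Theorem 2.** Let $\mathbf Y=1-\mathbf X$, $\mathbf m=\mathbb E\mathbf Y$ and $t=\ln(1/\delta)$. By Lemma 4, the hypothesis of Lemma 5 holds for $\mathbf Y$ with probability at least $1-\delta$. Its conclusion gives the theorem, because $P_n(\mathbf Y)-P_n(\mathbf m)=\mathbb EP_n(\mathbf X)-P_n(\mathbf X)$, $v_n(\mathbf Y)=v_n(\mathbf X)$ and $P_n(\mathbf Y)\le1$. ∎

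We remark that neither constant in Theorem 2 can be lowered uniformly in $n$ and $\delta=e^{-t}$. For Bernoulli variables of mean $\kappa t/n$ with $\kappa<1$, the sample is identically zero with probability tending to $e^{-\kappa t}>\delta$. So the coefficient of the last term must be at least $1$. If the $2$ under the root is replaced by $\kappa<2$, then for any fixed nondegenerate law the failure probability tends to the standard normal tail at $\sqrt{\kappa t}$. This exceeds $e^{-t}$ for large $t$.

## 3 Uniform bounds for function classes

We use the double sample of Vapnik and Chervonenkis [14]. By symmetrizing the product $L_\lambda$, we avoid comparing the variances of the two samples.

**Proof of Theorem 3.** Put $t=\ln(4N/\delta)$, so that $t>4/3$, and let $\mathbf X'$ be an independent copy of $\mathbf X$. Let $A$ be the event that the asserted bound fails. Let $B$ be the event that, for some $\lambda>0$ and some $g=1-f$ with $f\in\mathcal F$,

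$$
L_\lambda\Big(g(\mathbf X),\ \frac{g(\mathbf X)+g(\mathbf X')}{2}+\frac2n\Big)>\frac{e^t}{2}.
$$

It suffices to show that $\Pr A\le2\Pr B$ and $\Pr B\le2Ne^{-t}$.

For the first inequality, fix a sample $\mathbf X$ in $A$ and a function $f$ which violates the bound. Set $g=1-f$ and $\mathbf y=g(\mathbf X)$, and define

$$
\mathbf M=\frac{\mathbf y+g(\mathbf X')}{2}+\frac2n,\qquad\mathbf m=\mathbb E_{\mathbf X'}\mathbf M .
$$

Since $5t/2-2\ge t$,

$$
P_n(\mathbf y)-P_n(\mathbf m)=\frac{P(f,\mu)-P_n(f,\mathbf X)}{2}-\frac2n>\sqrt{\frac{2v_n(\mathbf y)\,t}{n}}+\frac tn .
$$

By Lemma 5 there is a $\lambda$, not depending on $\mathbf X'$, with $L_\lambda(\mathbf y,\mathbf m)>e^t$. Independence gives $\mathbb E_{\mathbf X'}L_\lambda(\mathbf M,\mathbf m)=1$, so $L_\lambda(\mathbf M,\mathbf m)\le2$ with probability at least $1/2$. In that case

$$
L_\lambda(\mathbf y,\mathbf M)=\frac{L_\lambda(\mathbf y,\mathbf m)}{L_\lambda(\mathbf M,\mathbf m)}>\frac{e^t}{2},
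$$

and $B$ occurs. Thus $\Pr A\le2\Pr B$.

For the second inequality, swap each pair $(X_i,X_i')$ independently with probability $1/2$. This preserves the law of the double sample, so we may fix the $2n$ points and bound the probability of $B$ over the swaps alone. Choose a $1/n$-cover of $\mathcal F$ on these points with at most $N$ members $\tilde f$, and form the nonnegative functions $h=1-\tilde f+1/n$. Every $g=1-f$ satisfies $g\le h\le g+2/n$ on the $2n$ points for one such $h$. Now $L_\lambda$ increases in its first argument and decreases in its second, so $B$ implies

$$
\sup_{\lambda>0}L_\lambda\Big(h(\mathbf X),\ \frac{h(\mathbf X)+h(\mathbf X')}{2}\Big)>\frac{e^t}{2}
$$

for some $h$. Under the swaps the first argument has independent coordinates, and the second is its mean vector. By Lemma 4 each $h$ contributes probability at most $2e^{-t}$. Thus $\Pr B\le2Ne^{-t}$. ∎

## 4 Application to sample variance penalization

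The excess risk bound [9, Theorem 15] also follows. We keep the comparison argument of [9], with Theorem 2 replacing both Bennett's inequality and the tail bound for the sample variance.

**Corollary 6.** *In the setting of Theorem 3, let $n\ge2$ and $t=\ln(30N/\delta)$, and let $\hat f$ minimize $P_n(f,\mathbf X)+\sqrt{18V_n(f,\mathbf X)\,t/n}$ over $\mathcal F$. Fix $f^*\in\mathcal F$, with variance $\sigma^2$ under $\mu$. With probability at least $1-\delta$,*

$$
P(\hat f,\mu)-P(f^*,\mu)\le\sqrt{\frac{32\sigma^2t}{n}}+\frac{21t}{n}.
$$

**Proof.** Write $V=V_n(f^*,\mathbf X)$, $W_i=(f^*(X_i)-P(f^*,\mu))^2\in[0,1]$ and $w=P_n(\mathbf W)$. Note that $v_n(\mathbf W)\le w$. Apply Theorem 3 to $\mathcal F$, and Theorem 2 to $1-f^*(\mathbf X)$ and to $1-\mathbf W$, each with $\delta/3$ in place of $\delta$. Using the definition of $\hat f$, we find that with probability at least $1-\delta$

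$$
\begin{aligned}
P(\hat f,\mu)&\le P_n(f^*,\mathbf X)+\sqrt{18Vt/n}+5t/n,\\
P_n(f^*,\mathbf X)&\le P(f^*,\mu)+\sqrt{2Vt/n}+t/n,\\
w&\le\sigma^2+\sqrt{2wt/n}+t/n .
\end{aligned}
$$

The first two lines bound the excess risk by $\sqrt{32Vt/n}+6t/n$. The third gives

$$
\sqrt w\le\sqrt{\frac{t}{2n}}+\sqrt{\sigma^2+\frac{3t}{2n}}\le\sigma+2\sqrt{\frac tn}.
$$

Since $V\le1/2$ and $t\ge2$, we also have $V=v_n(f^*,\mathbf X)+V/n\le w+t/(4n)$. Hence $\sqrt V\le\sigma+\frac52\sqrt{t/n}$, and the result follows from $\frac52\sqrt{32}+6<21$. ∎

## 5 Conclusion

The empirical Bernstein bound does not depend on the sample variance being close to the true variance. A monotone coupling allows the parameter in Markov's inequality to be chosen from the data, and the sample variance then arises from expanding a logarithm. The confidence bounds for the standard deviation in [9, Theorem 10] are of separate interest; our argument neither uses nor reproves them. We do not know the best constants in the uniform bound.
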